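# Irrevocable Votes: The Price of Boosting Ordinal Rankers

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost.OR combines ordinal rankers by a weighted median and shares the training error bound of AdaBoost. We ask whether it also finds an optimal ranker on noisy data, given that its ensembles can represent one. The answer is no, because a vote for an intermediate rank can never be cancelled. We first determine the exact price of this defect for the same boosting scheme with a general convex potential $\phi$. With $K$ ranks and the absolute cost, the worst-case ratio between the limiting cost and the optimal cost is $1+\rho\frac{K-2}{K-1}$, where $\rho=\phi'(-\infty)/\phi'(0)$. The ratio is $3-\frac{2}{K-1}$ for the logistic potential and infinite for AdaBoost.OR when $K\ge3$. We then construct an almost noiseless three-rank problem on which AdaBoost.OR, with exactly optimized decision stumps, is essentially no better than a coin flip at every iteration. A rescaling step known from binary boosting removes the defect.

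## 1 Introduction

In *ordinal ranking*, a learner predicts one of $K$ ordered ranks and pays more for predictions that are farther from the truth. Li and Lin [1] reduced the task to binary classification. Building on that reduction, Lin and Li [2] designed AdaBoost.OR, which calls a cost-sensitive base algorithm repeatedly and predicts with a weighted median of the resulting rankers. They proved that the training cost decays exponentially if every base ranker has a fixed advantage over guessing.

Weighted medians also appear in AdaBoost.R [3], in MedBoost [4], and in a recent vector-valued extension [5]. The convergence guarantees of these methods likewise rely on a persistent advantage. For AdaBoost.OR, no such advantage can exist once the same input appears with different ranks.

Binary AdaBoost does not need the assumption. It always approaches the smallest exponential loss attainable by its ensembles [6], and with early stopping it is consistent when those ensembles are rich enough [7]. The multi-class AdaBoost.MM has a consistency guarantee too [8]. Moreover, the loss behind AdaBoost.OR is the all-threshold loss, whose minimizers give optimal rankers for the absolute cost [9]. It is thus natural to ask: *if the ensembles of AdaBoost.OR are fully expressive, does the algorithm find an optimal ranker, and if not, how much does it lose?* To our knowledge, the question has not been studied.

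In this paper, we answer it for the absolute cost and for ORStump, the exact stump learner of [2].

- For every $K$ and every convex potential (as defined in Section 2), we find the exact worst-case ratio between the limiting cost and the optimal cost (Theorem 1). The ratio equals $1$ only when $K=2$.
- For AdaBoost.OR itself, we show that the optimal cost can be at most $\eta$ while the cost at *every* iteration is at least $1-\eta$ (Theorem 2). Here $1$ is the cost of a fair coin flip between the extreme ranks. The result holds for all sufficiently large samples, so no stopping rule helps.

The closest negative result is that of Long and Servedio [10], who showed that label noise can reduce convex potential boosters to a coin flip. In their construction, the best ensemble for the loss is itself a bad classifier. Mansour, Nock and Williamson [11] traced that failure to the model class and showed that richer models avoid it. Our failure has a different cause. The ensembles represent every ranker, the loss is Fisher consistent, and the base algorithm is exact. The iterations simply cannot reach the minimum of the loss.

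Section 2 gives the setup, and Section 3 derives the exact ratio. Section 4 contains the coin-flip construction. We discuss a repair in Section 5 and conclude in Section 6.

## 2 Background

We first fix the learning problem and then describe AdaBoost.OR as a descent method.

### 2.1 Problem Setup

Let $\mathcal X\subset\mathbb R^D$ be finite, and let $p$ be a distribution on $\mathcal X\times\{1,\dots,K\}$. A training set is identified with its empirical distribution. The cost of a ranker $r$ is $\pi(r)=\sum_{x,y}p(x,y)\,|y-r(x)|$, and $\pi_*$ is the minimum over all rankers. For $1\le k<K$, put
$$P_k^-(x)=\sum_{y\le k}p(x,y),\qquad P_k^+(x)=\sum_{y>k}p(x,y).$$
Then $\pi(r)=\sum_x c_x[r(x)]$, where
$$c_x[j]=\sum_{k<j}P_k^-(x)+\sum_{k\ge j}P_k^+(x).\tag{1}$$

A *stump* is a ranker that is a nondecreasing or nonincreasing function of one coordinate. We call $\mathcal X$ *separated* if each input has a coordinate in which it differs from all other inputs. For example, every finite subset of $\mathbb R$ is separated. Lemma 1 will show that stump ensembles are fully expressive on separated sets.

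### 2.2 AdaBoost.OR as a Descent Method

Reverse reduction [2] encodes a ranker $r$ as $g_r(x,k)=2[\![k<r(x)]\!]-1$, where $[\![\cdot]\!]$ is the indicator. An ensemble with weights $v_t\ge0$ has the *score* $F=\sum_tv_tg_{r_t}$. The score is *rank-monotonic*, that is, nonincreasing in $k$. The ensemble predicts the weighted median
$$r_F(x)=1+\sum_{k=1}^{K-1}[\![F(x,k)\ge0]\!].$$

A *potential* is a convex, continuously differentiable, strictly decreasing function $\phi:\mathbb R\to(0,\infty)$, scaled so that $\phi'(0)=-1$. Write $\psi=-\phi'$. Then $\psi$ is positive and nonincreasing, and $\psi(+\infty)=0$. Let $\rho=\psi(-\infty)\in[1,\infty]$. The loss of a score is
$$L(F)=\frac1{K-1}\sum_{x,k}\Big(P_k^+(x)\,\phi(F(x,k))+P_k^-(x)\,\phi(-F(x,k))\Big).$$
Its partial derivatives are $d_F(x,k)/(K-1)$, where
$$d_F(x,k)=P_k^-(x)\,\psi(-F(x,k))-P_k^+(x)\,\psi(F(x,k)).$$
The *gain* of a function $g$ at $F$ is $-\langle\nabla L(F),g\rangle$. Let $\Gamma(F)$ be the largest gain of $g_r$ over all stumps $r$. The constant stumps $1$ and $K$ have opposite gains, so $\Gamma(F)\ge0$.

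Following the gradient view of boosting [12], we consider the procedure below, with a shrinkage factor $\nu\in(0,1]$. Start from $F_0=0$, and for $t=1,2,\dots$:

1. Choose a stump $r_t$ of largest gain at $F_{t-1}$, breaking ties arbitrarily.
2. Let $v_t$ be $\nu$ times a minimizer of $L(F_{t-1}+vg_{r_t})$ over $v\ge0$.
3. Set $F_t=F_{t-1}+v_tg_{r_t}$.

At $F_0$, the gain of $g_r$ is $1-2\pi(r)/(K-1)$, so $r_1$ is a stump of least cost. If that cost is zero, we return $r_1$. Otherwise, the minimizer in Step 2 always exists.

For $\phi(z)=e^{-z}$ and $\nu=1$, the procedure is AdaBoost.OR with ORStump [2, Lemma 2]. We keep this name for every $\nu$. With this potential, a full step changes the loss from $L\le1$ to $\sqrt{L^2-\Gamma^2}\le L-\Gamma^2/2$. By convexity,
$$L(F_t)\le L(F_{t-1})-\tfrac\nu2\,\Gamma(F_{t-1})^2.\tag{2}$$

## 3 Irrevocable Votes

In binary classification, a vote can be cancelled by the opposite vote. For an intermediate rank, there is no opposite vote. Indeed, for $2\le k\le K-1$,
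$$F_t(x,k-1)-F_t(x,k)=2\sum_{t'\le t}v_{t'}\,[\![r_{t'}(x)=k]\!],\tag{3}$$
so these gaps never decrease. Next, we measure the effect of (3) on the limiting cost.

### 3.1 One-Sided Optimality

**Lemma 1.** *Let $\mathcal X$ be separated. Then every rank-monotonic score is the score of a stump ensemble. Furthermore, for every score $F$, input $x$ and rank $m$,*
$$\sum_{k\ge m}d_F(x,k)\le(K-1)\Gamma(F),\qquad-\sum_{k<m}d_F(x,k)\le(K-1)\Gamma(F).\tag{4}$$

*Proof.* Take a coordinate in which $x$ differs from all other inputs. One stump assigns ranks $1,j,K$ below, at, and above the value of $x$ in that coordinate. Another assigns $K,j,1$. The average $f_j$ of their encodings equals $2[\![k<j]\!]-1$ at $x$ and vanishes at all other inputs.

A rank-monotonic score supported on $x$ is a nonnegative combination of $f_1,\dots,f_K$. The functions $f_2,\dots,f_{K-1}$ produce its gaps, and $f_1$ or $f_K$ supplies the remaining constant. Summing over $x$ proves the first claim. Each $f_j$ has gain at most $\Gamma(F)$. So do $(f_1+f_m)/2$ and $(f_K+f_m)/2$, which is (4). ∎

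**Lemma 2.** *For every potential, $\Gamma(F_t)\to0$.*

*Proof.* The loss never increases, and $\phi(z)\to\infty$ as $z\to-\infty$. Hence, all arguments of $\phi$ that have positive coefficients in $L(F_t)$ stay above some constant $-c$. The function $\psi$ is uniformly continuous on $[-c-1,\infty)$.

Given $\tau>0$, there is therefore $\bar v\in(0,1]$ such that a step of length at most $\bar v$ from any $F_t$ changes the gain of the chosen stump by at most $\tau/2$. If $\Gamma(F_t)\ge\tau$, a full step then lowers the loss by at least $\bar v\tau/2$. The actual step lowers it by at least $\nu\bar v\tau/2$. This can happen only finitely often. ∎

### 3.2 The Exact Approximation Ratio

For $K=2$, Lemmas 1 and 2 force the whole gradient to vanish. For larger $K$, they give only one-sided bounds on its partial sums. The following theorem shows exactly what those bounds are worth.

**Theorem 1.** *Fix $K$, $\nu$ and a potential $\phi$. Let*
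$$\mathcal R=1+\rho\,\frac{K-2}{K-1},$$
*with $\mathcal R=1$ when $K=2$.*

*(a) If $\mathcal R<\infty$, then $\limsup_t\pi(r_{F_t})\le\mathcal R\,\pi_*$ for every distribution on a separated set.*

*(b) If $K\ge3$ and $\mathcal R'<\mathcal R$, there is a training set with three distinct inputs in $\mathbb R$ such that $\pi_*>0$ and $\pi(r_{F_t})>\mathcal R'\pi_*$ for all large $t$.*

*Proof.* (a) Fix $x$, write $F=F_t$ and $j=r_F(x)$, and let $m$ minimize $c_x$. Suppose that $j>m$. For $m\le k<j$, we have $F(x,k)\ge0$, and thus $d_F(x,k)\ge P_k^--P_k^+$. For $k\ge j$, we have $d_F(x,k)\ge-\rho P_k^+$. By (1) and (4),
$$c_x[j]-c_x[m]=\sum_{m\le k<j}(P_k^--P_k^+)\le\rho\sum_{k\ge j}P_k^++(K-1)\Gamma(F).$$
The term with $\rho$ is absent when $K=2$. Because $P_k^+$ is nonincreasing in $k$,
$$\sum_{k\ge j}P_k^+\le\frac{K-j}{K-m}\sum_{k\ge m}P_k^+\le\frac{K-2}{K-1}\,c_x[m].$$
The case $j<m$ is symmetric and uses the second inequality in (4). Summing over $x$ gives
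$$\pi(r_F)\le\mathcal R\,\pi_*+|\mathcal X|(K-1)\Gamma(F).$$
The last term vanishes by Lemma 2.

(b) Choose a rational $s$ with $1<s<1+(K-2)\rho$ and $(s+K-2)/(K-1)>\mathcal R'$. For a small rational $\kappa>0$, take $\mathcal X=\{0,1,2\}$ and
$$p(0,2)=p(2,2)=\frac{1-\kappa}2,\qquad p(1,1)=\frac{\kappa s}{1+s},\qquad p(1,K)=\frac\kappa{1+s}.$$

The constant stump $2$ has cost $(K-1)\epsilon$ with $0<\epsilon\le\kappa$. Every other stump errs at input $0$ or input $2$, and so costs at least $(1-\kappa)/2$. Thus $r_1\equiv2$ for small $\kappa$. The line search solves $\psi(v)/\psi(-v)=\epsilon/(1-\epsilon)$. The left side is positive and continuous, so $v_1\to\infty$ as $\kappa\to0$.

Suppose that $r_{F_t}(1)=1$ for some $t\ge1$. Then $F_t(1,1)<0$, and (3) gives $F_t(1,k)<-2v_1$ for $k\ge2$. Hence,
$$\sum_kd_{F_t}(1,k)\le\frac\kappa{1+s}\Big(s-1+(K-2)\big(s\,\psi(2v_1)-\psi(-2v_1)\big)\Big).$$
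The expression in large parentheses tends to $s-1-(K-2)\rho<0$ as $\kappa\to0$. Fix $\kappa$ so small that it is negative. By (4) with $m=K$ and Lemma 2, the displayed inequality holds for only finitely many $t$.

Therefore, $r_{F_t}(1)\ge2$ for all large $t$. The cost $c_1[j]$ is proportional to $s(j-1)+K-j$, which increases with $j$, and $\pi_*=c_1[1]$. The ratio is thus eventually at least $(s+K-2)/(K-1)$. ∎

The table lists the ratio for three standard potentials.

| potential | $\rho$ | ratio for $K\ge3$ |
|---|---|---|
| $1-z$ for $z<0$, and $e^{-z}$ for $z\ge0$ | $1$ | $2-\frac1{K-1}$ |
| logistic, $2\log(1+e^{-z})$ | $2$ | $3-\frac2{K-1}$ |
| exponential (AdaBoost.OR) | $\infty$ | $\infty$ |

Since $\rho\ge1$, no potential improves on the first row.

## 4 AdaBoost.OR against a Coin Flip

Theorem 1 leaves two hopes for AdaBoost.OR. Its cost might still tend to zero with $\pi_*$, and an early iteration might be much better than the limit. We now rule out both.

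**Theorem 2.** *Let $K=3$, $\eta\in(0,1)$ and $\nu\in(0,1]$. There exist a separated set $\mathcal X\subset\{0,1\}^D$, a distribution $p$ with $\pi_*\le\eta$, and $\xi>0$ with the following property. If AdaBoost.OR with ORStump is trained on any distribution $\hat p$ that satisfies $|\hat p-p|\le\xi p$ entrywise, then its cost under $p$ obeys*
$$\pi(r_{F_t})\ge1-\eta\quad\text{for every }t\ge0.$$
*In particular, for i.i.d. training examples from $p$, this almost surely holds for all sufficiently large sample sizes.*

The constant $1$ is best possible. The costs of the constant stumps $1$ and $3$ sum to $2$, so the first iteration always has training cost at most $1$.

For $K=3$, write $F(x,1)=a(x)+h(x)$ and $F(x,2)=a(x)-h(x)$. Here $h\ge0$ is the weight of the votes for rank $2$, and $a$ is the weight for rank $3$ minus the weight for rank $1$. With $p_y=p(x,y)$, the input $x$ contributes
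$$L_x=(p_1e^a+p_3e^{-a})\cosh h+p_2e^{-h}\cosh a\tag{5}$$
to the loss. Both $|\partial_aL_x|$ and $|\partial_hL_x|$ are at most $L_x$.

We first explain the idea. If $p_2=0$, the best value of $a$ does not depend on $h$. Once $h$ exceeds the magnitude of that value, the median is $2$, a rank that never occurs at $x$. Raising $h$ raises $L_x$, however, so the algorithm does it only when the loss falls elsewhere. We arrange the inputs in batches so that nearly all the loss saved by learning one batch is spent on raising $h$ in the previous batch.

### 4.1 Construction

**Parameters.** Set
$$\varepsilon=\frac{\eta^3}{600},\quad\mu=1-\frac\eta2,\quad C=\log\frac4\varepsilon,\quad Q=\Big\lceil\frac2\varepsilon\Big\rceil,\quad n=\Big\lceil\frac{2C}\varepsilon\Big\rceil,$$
$$\delta_q=\varepsilon^q,\quad\Delta_q=-\log(\sqrt\mu\,\delta_q),\quad I=\big\lceil(\Delta_Q/\varepsilon)^2\big\rceil,\quad J=nI.$$
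Partition $\{1,\dots,J\}$ into groups $G_1,\dots,G_I$ of size $n$.

**Types.** Batch $q\in\{1,\dots,Q\}$ consists of the following types, for $1\le j\le J$ and $1\le i\le I$.

| type | weights of ranks $1,2,3$ |
|---|---|
| target $u^+_{qj}$ | $(\mu,\ 0,\ \delta_q^2)$ |
| target $u^-_{qj}$ | $(\delta_q^2,\ 0,\ \mu)$ |
| spare $w^+_{qj}$ | $(1-\mu,\ 0,\ 0)$ |
| spare $w^-_{qj}$ | $(0,\ 0,\ 1-\mu)$ |
| bridges $b^+_{qi}$ and $b^-_{qi}$ | $(0,\ 2,\ 0)$ each |

Let $\lambda$ be $1-2\varepsilon$ divided by the total weight of all types. That total lies between $2QJ$ and $2QJ(1+\varepsilon^2+2/n)\le2QJ(1+2\varepsilon)$. Hence,
$$1-4\varepsilon\le2QJ\lambda\le1.\tag{6}$$

**Contacts.** A *contact* is a triple $(q,i,j)$ with $1\le q<Q$, $1\le i\le I$ and $1\le j\le J$. Number the contacts $m=1,\dots,R$ in lexicographic order. Contact $(q,i,j)$ has one *free set* of types,
$$\{u^+_{qj},\ u^-_{qj},\ b^+_{q+1,i},\ b^-_{q+1,i}\}.$$
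Its *locked sets* are
$$\{u^s_{qj}\}\quad\text{and}\quad\{u^s_{q+1,l},\ w^s_{q+1,l},\ b^s_{q+1,i}\},\qquad s\in\{+,-\},\ l\in G_i.$$

**Scales.** Starting from $M_1=1$, define for $m=1,\dots,R$
$$\tau_m=\frac{\lambda\delta_Q}{5M_m},\qquad T_m=\Big\lceil\frac2{\nu\tau_m^2}\Big\rceil,\qquad M_{m+1}=M_m\Big\lceil\frac{2T_m\,e^{2CT_m}}{\tau_m}\Big\rceil.\tag{7}$$
Put $T_0=0$, $M=M_{R+1}$ and $\xi=\tau_R/2$. Let $\Pi_m$ partition $\{1,\dots,M\}$ into $M_m$ equal intervals. Each partition refines the previous one.

**Inputs.** We take $M$ *copies* of the whole system of types. For a type $z$ and $\omega\in\{1,\dots,M\}$, the input $(z,\omega)$ has probabilities equal to $\lambda/M$ times the weights of $z$. We add two *anchors* $o$ and $o'$, each with probabilities $(\varepsilon/2,0,\varepsilon/2)$. This defines $p$.

**Coordinates.** Each coordinate is the indicator of a set of inputs, called a *cell*. The cells have levels.

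- Level $0$ consists of $\{o\}$ and $\{o'\}$.
- For $1\le m\le R$ and each $\beta\in\Pi_m$, level $m$ contains the *free cell* $S\times\beta$, where $S$ is the free set of contact $m$. It also contains $(S\times\beta)\cup\{o'\}$ for each locked set $S$ of that contact.
- Level $R+1$ consists of all singletons $\{(z,\omega)\}$.

Every singleton is a cell, so $\mathcal X$ is separated. A stump assigns one rank on its cell and one rank off it. We regard constant stumps as having the cell $\{o\}$.

Predicting the majority rank of each type, and anything at the anchors, gives $\pi_*\le2\varepsilon+2\varepsilon^2\le\eta$.

### 4.2 Training Steps

Fix a run of the algorithm on $\hat p$. From now on, $L$ denotes the loss under $p$. The training loss never exceeds $1$, so
$$L(F_t)\le\frac1{1-\xi}\le1+\varepsilon\le2\quad\text{for all }t.\tag{8}$$

Call a chosen stump *stray* if it votes for rank $2$ at an anchor. The complement of every cell contains an anchor, and so does every cell made from a locked set. Hence, a stump that is not stray can vote for rank $2$ only on a free cell or on a cell of level $R+1$.

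**Lemma 3.** *Every step satisfies $v_t\le2C$, and the stray stumps have total weight at most $2C$.*

*Proof.* An anchor has loss $\varepsilon\cosh a\cosh h\le2$. Thus $|a|\le C$ and $h\le C$ at both anchors at all times. Step $t$ changes $a(o)$ or $h(o)$ by $v_t$ in absolute value. The stray weight is at most $h(o)+h(o')$. ∎

Call a copy *$m$-disturbed* if it meets a cell of level greater than $m$ that is used in the first $T_m$ iterations. At most a fraction $T_m/M_{m+1}\le\tau_m$ of the copies is $m$-disturbed. A copy is *good* if it is not $m$-disturbed for any $1\le m\le R$. Since $\sum_m\tau_m\le2\tau_1\le\varepsilon$, at least a fraction $1-\varepsilon$ of the copies is good.

For a copy $\omega$ and a set $S$ of types, let $A(S)$ and $B(S)$ be the sums over $S$ of the derivatives of (5) in $a$ and in $h$, respectively. Here (5) is evaluated with the *weights* of the types and with their scores in copy $\omega$.

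**Lemma 4.** *For each contact $m$, there is a time $t_m<T_m$ at which the following holds in every good copy. Each locked set $S$ of contact $m$ has $|A(S)|\le\delta_Q$, and its free set $S$ has $B(S)\ge-\delta_Q$.*

*Proof.* By (2) and the choice of $T_m$, there is $t_m<T_m$ at which every stump has gain at most $\tau_m$ under $\hat p$. Replacing $\hat p$ by $p$ changes a gain by at most $\xi L\le\tau_m$.

For a set $U$ of inputs, put $\mathcal A(U)=\sum_{x\in U}\partial_aL_x$ and $\mathcal B(U)=\sum_{x\in U}\partial_hL_x$. Let $U$ be a cell. Average the two stumps that assign a given rank on $U$ and assign $1$ or $3$ off $U$. For the given rank $1,2,3$, the average has gain $\mathcal A(U)$, $-\mathcal B(U)$, $-\mathcal A(U)$, respectively. Each of these is at most $2\tau_m$.

Let $\beta\in\Pi_m$ contain the good copy $\omega$. For the free set, we get $\mathcal B(S\times\beta)\ge-2\tau_m$. For a locked set, subtracting $\mathcal A(\{o'\})$ gives $|\mathcal A(S\times\beta)|\le4\tau_m$.

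At time $t_m$, every copy in $\beta$ that is not $m$-disturbed has the same scores as $\omega$. The other copies have total probability at most $T_m/M_{m+1}$. All scores have magnitude at most $2CT_m$ by Lemma 3. Giving those other copies the scores of $\omega$ therefore changes $\mathcal A$ and $\mathcal B$ by at most
$$2e^{2CT_m}\,T_m/M_{m+1}\le\tau_m.$$
After this change, the two sums equal $(\lambda/M_m)A(S)$ and $(\lambda/M_m)B(S)$. The claim follows from $5\tau_mM_m/\lambda=\delta_Q$. ∎

The next lemma is the key step. Each bridge shares locked sets with $n$ targets, which slows the effective decay of its loss in $h$ by a factor of about $n$.

**Lemma 5.** *Let contact $m$ be $(q,i,j)$. At time $t_m$, every good copy satisfies*
$$\max_sh(u^s_{qj})+\frac1n\max_sh(b^s_{q+1,i})\ge\Delta_q-8\varepsilon.$$

*Proof.* Denote the two maxima by $h_u$ and $h_b$. Put $V=e^{h_u-\Delta_q}$ and $\delta=\delta_{q+1}\ge\delta_Q$. Write $b^s,u_l^s,w_l^s$ for $b^s_{q+1,i},u^s_{q+1,l},w^s_{q+1,l}$. Let $L^s=2e^{-h(b^s)}\cosh a(b^s)$ be the value of (5) at the bridge $b^s$.

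We first bound $L^++L^-$ from above. At either target $u^\pm_{qj}$, the inequality $x+y\le2\sqrt{xy}+|x-y|$ gives
$$B(\{u^\pm_{qj}\})\le2\sqrt\mu\,\delta_q\sinh h(u^\pm_{qj})+|A(\{u^\pm_{qj}\})|\le V+\delta.$$
Since $B(\{b^s\})=-L^s$, Lemma 4 for the free set yields
$$L^++L^-\le2V+3\delta.\tag{9}$$

Next, we relate the bridges to the targets of batch $q+1$. In a good copy at time $t_m$, the function $a$ is a linear combination of the constant function and the indicators of the sets of contacts $1,\dots,m$. Each of those functions satisfies the following linear relations, and hence so does $a$:
$$a(w_l^s)=a(u_l^s),\qquad a(b^+)-a(b^-)=\sum_{l\in G_i}\big(a(u_l^+)-a(u_l^-)\big).\tag{10}$$

Fix $l\in G_i$ and write $a=a(u_l^+)$. Lemma 4 for $\{u_l^+,w_l^+,b^+\}$ gives
$$(\mu e^a-\delta^2e^{-a})\cosh h(u_l^+)+(1-\mu)e^a\cosh h(w_l^+)\le L^++\delta.$$
If $e^a\ge2\delta$, both coefficients on the left are nonnegative, so the left side is at least $e^a-\delta$. Thus $e^a\le L^++2\delta$, which also holds trivially if $e^a<2\delta$. By symmetry,
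$$e^{a(u_l^+)}\le L^++2\delta,\qquad e^{-a(u_l^-)}\le L^-+2\delta\qquad(l\in G_i).$$
By the definition of $L^\pm$, we also have
$$e^{-h_b-a(b^+)}\le L^+,\qquad e^{-h_b+a(b^-)}\le L^-.$$

Multiply these $2n+2$ inequalities. All terms involving $a$ cancel by (10). The AM–GM inequality and (9) then give
$$e^{-2h_b}\le\big((L^++2\delta)(L^-+2\delta)\big)^{n+1}\le(V+4\delta)^{2n+2}.$$
Finally, $V\ge\delta_q/2=\delta/(2\varepsilon)$, so $V+4\delta\le Ve^{8\varepsilon}$. Taking logarithms gives $h_u+h_b/(n+1)\ge\Delta_q-8\varepsilon$, which implies the claim. ∎

We now add up these inequalities over a batch. The order of the contacts is borrowed from countercurrent heat exchange, where two finely divided bodies nearly swap their temperatures through pairwise contacts [13]. We need a version that uses only inequalities, because boosting may overshoot.

**Lemma 6.** *Let $\Delta\ge0$, and let $X_{ij}\ge0$ for $0\le i\le I$ and $1\le j\le J=nI$. Suppose that for all $i,j\ge1$,*
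$$\sum_{i'=0}^iX_{i'j}+\frac1n\sum_{j'=1}^jX_{ij'}\ge\Delta.$$
*Then $\sum_{i,j}X_{ij}\ge J\Delta\,(1-I^{-1/2})$.*

*Proof.* Let $H(i,j)=\sum_{i'=0}^i\sum_{j'=1}^jX_{i'j'}\ge0$. The assumption says that for $i,j\ge1$,
$$H(i,j)\ge\frac n{n+1}\big(\Delta+H(i,j-1)\big)+\frac1{n+1}H(i-1,j).$$
Let $Z_i$ count the failures before the $i$-th success in independent trials with success probability $1/(n+1)$. Conditioning on the first trial shows that $\Delta\,\mathbb E\min(j,Z_i)$ satisfies the same recursion with equality. It vanishes when $i=0$ or $j=0$. By induction, $H(I,J)\ge\Delta\,\mathbb E\min(J,Z_I)$.

The variable $Z_I$ has mean $J$ and variance $In(n+1)$. Hence,
$$J-\mathbb E\min(J,Z_I)=\tfrac12\,\mathbb E|Z_I-J|\le\tfrac12\sqrt{In(n+1)}\le J/\sqrt I.\qquad∎$$

Call a batch $q<Q$ *finished* at time $t$ if $t\ge T_m$ for every contact $m$ of the form $(q,i,j)$.

**Lemma 7.** *If batch $q$ is finished at time $t$, then in every good copy at that time,*
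$$\frac1J\sum_{j=1}^J\min_sh(u^s_{qj})\ge\Delta_q-11\varepsilon.$$

*Proof.* Fix a good copy and consider the first $t$ stumps. For $i\ge1$, let $X_{ij}$ be the weight of the non-stray stumps that use the free cell of contact $(q,i,j)$ meeting this copy and vote $2$ on it. Let $X_{0j}$ be the weight of the stray stumps that vote $2$ on at least one of $u^\pm_{qj}$ in this copy.

Let contact $m$ be $(q,i,j)$. Up to time $t_m$, no cell of level greater than $m$ that meets this copy has been used. By the lexicographic order and Lemma 3, at time $t_m$ we have
$$h(u^\pm_{qj})\le\sum_{i'=0}^iX_{i'j},\qquad h(b^\pm_{q+1,i})\le2C+\sum_{j'=1}^jX_{ij'}.$$
Here we used that the weights accumulated by time $t_m$ are at most those accumulated by time $t$. Since $2C/n\le\varepsilon$, Lemma 5 gives the assumption of Lemma 6 with $\Delta=\Delta_q-9\varepsilon>0$. Since $\Delta_q/\sqrt I\le\varepsilon$, we obtain $\sum_{i,j}X_{ij}\ge J(\Delta_q-10\varepsilon)$.

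A stump counted in $\sum_iX_{ij}$ votes $2$ on both of $u^\pm_{qj}$, unless it is stray and its cell contains exactly one of them. A cell contains targets of batch $q$ for at most one index $j$. Therefore, at time $t$,
$$\sum_j\min_sh(u^s_{qj})\ge\sum_{i,j}X_{ij}-2C.$$
The claim follows because $2C\le\varepsilon J$. ∎

### 4.3 Prediction Steps

It remains to turn the large values of $h$ into wrong predictions.

*Proof of Theorem 2.* Fix $t\ge0$. If $t\ge T_R$, all batches but the last are finished. Otherwise, $T_{m-1}\le t<T_m$ for some contact $m=(q_0,i_0,j_0)$, and the batches $q<q_0$ are finished. In this case, call the batches $q>q_0+1$ *fresh*. In a good copy, no cell used so far meets a fresh batch, so all fresh types have the same score. In either case, at most two batches are neither finished nor fresh.

A *site* is a pair $(u^s_{qj},w^s_{qj})$ in one copy, and we assign it mass $\lambda/M$. Let $W_{\rm fin}$ and $W_{\rm fresh}$ be the total masses of the finished and fresh sites in good copies. By (6),
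$$1\ge W_{\rm fin}+W_{\rm fresh}\ge(1-4\varepsilon)(1-2/Q)(1-\varepsilon)\ge1-6\varepsilon.$$

Two fresh sites of opposite signs in a good copy carry weight at least $1$ on each of the ranks $1$ and $3$, and they share a score. In units of $\lambda/M$, their combined loss and their combined cost are both at least $2$. Thus, the fresh sites contribute at least $W_{\rm fresh}$ to both $L(F_t)$ and $\pi(r_{F_t})$.

Now consider a finished site in a good copy. Call it *correct* if its target receives its majority rank, and let $W_{\rm cor}$ be the total mass of correct sites. An incorrect site has cost at least $\mu$, in the same units. For the sign $+$, evaluate $a$ and $h$ at the target and put
$$\alpha=h+a+\log\mu,\qquad\alpha'=h-a+2\log\delta_q.$$
For the sign $-$, replace $a$ by $-a$. By (5), the target has loss at least $(e^\alpha+e^{\alpha'})/2$, and $(\alpha+\alpha')/2=h-\Delta_q$.

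At a correct site, $\alpha\le\log\mu<0$, and so
$$e^\alpha-1-\alpha\ge\mu-1-\log\mu\ge\frac{(1-\mu)^2}2=\frac{\eta^2}8.$$
Using $e^z\ge1+z$ for the other terms, the loss of the target is at least
$$1+h-\Delta_q+\frac{\eta^2}{16}\,[\![\text{the site is correct}]\!].$$
We sum over the sites and apply (8) and Lemma 7:
$$1+\varepsilon\ \ge\ W_{\rm fresh}+(1-11\varepsilon)W_{\rm fin}+\frac{\eta^2}{16}W_{\rm cor}\ \ge\ 1-17\varepsilon+\frac{\eta^2}{16}W_{\rm cor}.$$
Hence $W_{\rm cor}\le288\varepsilon/\eta^2$, and
$$\pi(r_{F_t})\ge W_{\rm fresh}+\mu\,(W_{\rm fin}-W_{\rm cor})\ge\mu\Big(1-6\varepsilon-\frac{288\varepsilon}{\eta^2}\Big)\ge\Big(1-\frac\eta2\Big)^2\ge1-\eta.$$

The statement about samples follows from the strong law of large numbers, because $p$ has finite support. ∎

The recursion (7) makes the dimension and the required sample size enormous. Theorem 2 is therefore a statement about worst-case guarantees. The underlying defect already appears on the three inputs of Theorem 1(b).

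## 5 Repair by Rescaling

Both lower bounds rely on votes keeping their weight. Mukherjee, Rudin and Schapire [14] introduced a binary variant, AdaBoost.S, that scales the ensemble back after each iteration. They used the extra step to prove a faster rate for an algorithm that already converges. In ordinal ranking, the step changes the limit. The algorithm and the idea of the proof below are theirs, and we check that negated hypotheses are not needed.

**Theorem 3.** *Modify AdaBoost.OR by replacing $F_t$, after each iteration, with $\sigma F_t$, where $\sigma\in[0,1]$ minimizes $L(\sigma F_t)$. For any $K$, any $t\ge1$, and the score $F^*$ of any stump ensemble of total weight $W>0$,*
$$L(F_t)\le L(F^*)+\frac{2W^2}{\nu t}.$$
*If $\mathcal X$ is separated, then $r_{F_t}$ has optimal training cost for all large $t$.*

*Proof.* The choice of $\sigma$ ensures $\langle\nabla L(F_t),F_t\rangle\le0$. By convexity, $E_t=L(F_t)-L(F^*)$ satisfies
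$$E_t\le\langle\nabla L(F_t),F_t-F^*\rangle\le W\,\Gamma(F_t).$$
Inequality (2) still holds. While $E_{t+1}>0$, it follows that $E_{t+1}\le E_t-\nu E_t^2/(2W^2)$, and hence $1/E_{t+1}\ge1/E_t+\nu/(2W^2)$. This proves the bound.

At each input of positive probability, $\frac12\log(P_k^+/P_k^-)$ is nonincreasing in $k$. Its truncations to bounded intervals are thus ensemble scores by Lemma 1. Consequently, every term $P_k^+e^{-F_t}+P_k^-e^{F_t}$ tends to its infimum $2\sqrt{P_k^+P_k^-}$. If $P_k^+\ne P_k^-$, this forces $F_t(x,k)$ eventually to have the sign of $P_k^+-P_k^-$. By (1), the ranker is then optimal. ∎

In particular, on the distribution of Theorem 2, the rescaled algorithm approaches $\pi_*$ given enough examples and iterations.

## 6 Conclusion

We showed that the analogy between AdaBoost.OR and AdaBoost does not extend to consistency. The reason is that votes for intermediate ranks cannot be withdrawn. With fully expressive stump ensembles, the resulting worst-case approximation ratio is exactly $1+\rho\frac{K-2}{K-1}$. For the exponential potential, every iteration can be essentially as bad as a coin flip, even when the noise is arbitrarily small.

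A potential of bounded slope limits the long-run damage to a constant factor. Allowing AdaBoost.OR to shrink its ensemble removes the damage altogether.

## References

[1] Ling Li and Hsuan-Tien Lin. Ordinal regression by extended binary classification. In *Proceedings of NIPS 2006*, pages 865–872, 2007.

[2] Hsuan-Tien Lin and Ling Li. Combining ordinal preferences by boosting. In *Preference Learning Workshop at ECML/PKDD*, 2009.

[3] Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[4] Balázs Kégl. Robust regression by boosting the median. In *Proceedings of COLT*, 2003.

[5] Jian Qian and Shu Ge. $(\alpha,\beta)$-stability for boosting vector-valued prediction. arXiv:2602.18866, 2026.

[6] Michael Collins, Robert E. Schapire, and Yoram Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.

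[7] Peter L. Bartlett and Mikhail Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.

[8] Indraneel Mukherjee and Robert E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research*, 14:437–497, 2013.

[9] Fabian Pedregosa, Francis Bach, and Alexandre Gramfort. On the consistency of ordinal regression methods. *Journal of Machine Learning Research*, 18:1–35, 2017.

[10] Philip M. Long and Rocco A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[11] Yishay Mansour, Richard Nock, and Robert C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

[12] Llew Mason, Jonathan Baxter, Peter Bartlett, and Marcus Frean. Boosting algorithms as gradient descent. In *Proceedings of NIPS 1999*, 2000.

[13] Eugene G. Mishchenko and Paul F. Pshenichka. Reversible temperature exchange upon thermal contact. *American Journal of Physics*, 85, 2017. arXiv:1702.08845.

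[14] Indraneel Mukherjee, Cynthia Rudin, and Robert E. Schapire. The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14:2315–2347, 2013.
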